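# Persistent excitation without norm convergence for an adaptive observer of Hilbert–Schmidt operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive observer of Brivadis, Chaillet and Auriol recovers an unknown Hilbert–Schmidt operator in a weighted norm, under a weighted persistence of excitation condition. We show that the weight cannot be removed. For every feasible weight, every compact range of gains and every $\varepsilon>0$, there is a persistently exciting regressor along which *every* initial operator error keeps a fraction $1-\varepsilon$ of its norm forever, when the state estimate starts at the measured state. For fixed gains, there is also a persistently exciting regressor, smooth in time and space, along which the estimate converges in norm only if it starts at the true operator. Both examples occur in neural fields with any given kernel, under bounded inputs that depend on the kernel.

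## 1 Introduction

In finite dimension, a bounded persistently exciting regressor with bounded derivative makes the classical adaptive observer converge exponentially [10]. Brivadis, Chaillet and Auriol [3] extended this observer to operator-valued parameters, in order to reconstruct synaptic kernels of neural fields. The usual excitation condition cannot hold in that setting, so they replaced it by a condition involving a positive-definite weight $P$. They proved that the error $\tilde B$ satisfies $\|\tilde B(t)P\|_2\to0$. Their extension to delayed fields [4] has a weighted conclusion too. Other infinite-dimensional results [1, 5] give norm convergence under excitation that is uniform over a unit sphere, which the weighted condition does not provide.

This leaves open whether the unweighted error, the quantity plotted in the simulations of [3], must tend to zero. We show that it need not, and that the failure can affect all initial errors at once.

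- For gains in a prescribed compact range, a single exciting regressor can prevent the observer from removing more than a fraction $\varepsilon$ of any initial operator error, if the initial state error is zero (Theorem 3.1).
- That uniform bound is impossible for regressors with relatively compact range (Proposition 3.3). Yet, for fixed gains, a regressor of any prescribed spatial smoothness can keep every nonzero initial operator error from tending to zero (Theorem 3.2).
- The bounded operators $K$ for which the hypotheses guarantee $\|\tilde B(t)K\|_2\to0$ are exactly the compact ones, and no rate of convergence is guaranteed (Corollary 3.4).

The closest counterexamples concern projection and descent algorithms that converge only weakly [2, 6, 8, 11]. In particular, Kopecká and Paszkiewicz [8] found three projections such that each nonzero vector diverges under some product of them, chosen according to the vector. Here one signal must handle all initial errors, and it must excite every direction on every time window of a fixed length.

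The proof of Theorem 3.2 borrows from [6, 8, 11] the device of turning a vector at small cost through many small steps. The proof of Theorem 3.1 uses the classical fact that fast oscillations generate Lie brackets [9], and an estimate in the spirit of Kato's smooth perturbations [7].

**Notation.** $Y$ is a real, separable, infinite-dimensional Hilbert space. We write $\|\cdot\|$ for its norm and for the operator norm, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The operator $vw^*$ maps $x$ to $\langle w,x\rangle v$. A *weight* is a bounded self-adjoint operator $P$ with $\langle Px,x\rangle>0$ for $x\ne0$. Symbols introduced in a proof are local to it.

## 2 Problem statement

### 2.1 Functional setting

We take the most favorable case of [3], in which the whole state is measured. The plant is $\dot y=A(y)+B\phi(y)+u$, where the Hilbert–Schmidt operator $B$ is unknown. The observer with gains $\beta,\gamma>0$ is
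$$
\dot{\hat y}=A(y)+\hat B\phi(y)+u-\beta(\hat y-y),\qquad \dot{\hat B}=-\gamma(\hat y-y)\phi(y)^*. \tag{1}
$$
The errors $\tilde y=\hat y-y$ and $\tilde B=\hat B-B$ depend on the plant only through the regressor $g=\phi(y)$:
$$
\dot{\tilde y}=-\beta\tilde y+\tilde Bg,\qquad \dot{\tilde B}=-\gamma\tilde yg^*. \tag{2}
$$
Solutions are always taken with $\tilde B(0)$ Hilbert–Schmidt. The quantity $\|\tilde B\|_2^2+\gamma\|\tilde y\|^2$ has derivative $-2\beta\gamma\|\tilde y\|^2$.

For $x\in Y$, the *row* $(\eta,\theta)=(\langle\tilde y,x\rangle,\tilde B^*x)\in\mathbb R\times Y$ solves
$$
\dot\eta=-\beta\eta+\langle g,\theta\rangle,\qquad \dot\theta=-\gamma\eta g, \tag{3}
$$
and its energy satisfies
$$
E:=\|\theta\|^2+\gamma\eta^2,\qquad \dot E=-2\beta\gamma\eta^2. \tag{4}
$$
Summing $\|\theta\|^2$ as $x$ runs through a Hilbert basis gives $\|\tilde B\|_2^2$. Conversely, a solution of (3) and a unit vector $x$ give the solution $(\eta x,x\theta^*)$ of (2).

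### 2.2 Problem formulation

**Definition 2.1.** A signal $g\in C^1(\mathbb R_+,Y)$ is *admissible for the weight $P$* if $g$ and $\dot g$ are bounded and there are $T,\kappa>0$ such that
$$
\int_t^{t+T}g(s)g(s)^*\,ds\ \ge\ \kappa P^2\qquad\text{for all }t\ge0. \tag{5}
$$
A signal is *admissible* if it is admissible for some weight. A weight is *feasible* if some signal is admissible for it.

Condition (5) is the excitation condition of [3]. The bound on $\dot g$ is implicit there; see the footnote to [4, Theorem 3.2]. For system (2), the main result of [3] reads as follows.

**Theorem 2.2** ([3, Theorem 4.4]). *If $g$ is admissible for $P$, every solution of (2) satisfies $\tilde y(t)\to0$ and $\|\tilde B(t)P\|_2\to0$.*

We recall the reason. The energy identity gives $\tilde y\in L^2$ and bounds its first two derivatives, so $\tilde y$ and $\dot{\tilde y}$ tend to zero by Barbalat's lemma. Hence $\tilde Bg\to0$ and $\dot{\tilde B}\to0$, and
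$$
\kappa\|\tilde B(t)P\|_2^2\le\int_t^{t+T}\|\tilde B(t)g(s)\|^2ds\to0 .
$$
It also follows that $\lim_{t\to\infty}\|\tilde B(t)\|_2$ exists.

**Problem 2.3.** Determine how large this limit can be, and in which weighted norms convergence is guaranteed.

We will need one property of feasible weights.

**Lemma 2.4.** *A feasible weight is compact, and its eigenvalues $p_1\ge p_2\ge\dots>0$ satisfy $\sum k^2p_k^2<\infty$.*

*Proof.* Let $c_j\in Y$, $j\ge0$, be the coefficients of an admissible signal in the orthonormal cosine basis of $L^2(0,T)$. Then $\kappa P^2\le\sum c_jc_j^*$, and $\sum j^2\|c_j\|^2<\infty$ because $\dot g$ is bounded. Thus $P^2$ is trace class. Taking traces on the orthogonal complement of $c_0,\dots,c_{N-1}$, Ky Fan's principle gives $\kappa\sum_{k>N}p_k^2\le\sum_{j\ge N}\|c_j\|^2$. Multiply by $N$ and sum over $N$. ∎

## 3 Lower bounds on the estimation error

### 3.1 Main results

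**Theorem 3.1 (Uniform lower bound).** *Let $P$ be a feasible weight, $\Lambda\ge1$ and $\varepsilon\in(0,1)$. There is a signal $g$, admissible for $P$, such that for all $\beta,\gamma\in[\Lambda^{-1},\Lambda]$, every solution of (2) satisfies*
$$
\|\tilde B(t)\|_2\ \ge\ (1-\varepsilon)\|\tilde B(0)\|_2-\varepsilon\|\tilde y(0)\|\qquad\text{for all }t\ge0. \tag{6}
$$

Since $y$ is measured, the natural initialization is $\tilde y(0)=0$. Every signal then gives $\|\tilde B(t)\|_2\le\|\tilde B(0)\|_2$. By (6), the assumption of persistent excitation does not improve the constant in this trivial bound, even for the most favorable initial error.

The signal of Theorem 3.1 uses higher and higher spatial modes. The next result allows any prescribed decay of the modes.

**Theorem 3.2 (Smooth regressors).** *Fix $\beta,\gamma>0$, a Hilbert basis $(e_k)_{k\ge1}$, positive numbers $(q_k)_{k\geq1}$, an integer $M\ge1$ and $\varepsilon\in(0,1)$. There is an admissible $g\in C^\infty(\mathbb R_+,Y)$ with the following properties.*

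1. *There are constants $C_i$, with $C_0=1$, such that $|\langle g^{(i)}(t),e_k\rangle|\le C_iq_k$ for all $i\ge0$, $k\ge1$ and $t\ge0$.*
2. *A solution of (2) satisfies $\|\tilde B(t)\|_2\to0$ if and only if $\tilde B(0)=0$.*
3. *Every solution satisfies $\lim\|\tilde B(t)\|_2\ge(1-\varepsilon)\|\tilde B(0)\Pi_M\|_2$, where $\Pi_M$ is the orthogonal projection onto $\operatorname{span}(e_1,\dots,e_M)$.*

The uniformity of the first theorem and the smoothness of the second cannot be combined.

**Proposition 3.3.** *If $g$ is admissible and has relatively compact range, then for all $\beta,\gamma>0$,*
$$
\inf\Big\{\lim_{t\to\infty}\|\tilde B(t)\|_2\ :\ \tilde y(0)=0,\ \|\tilde B(0)\|_2=1\Big\}=0.
$$

The two examples determine how far Theorem 2.2 extends.

**Corollary 3.4.** *Fix $\beta,\gamma>0$.*

1. *A bounded operator $K$ satisfies $\|\tilde B(t)K\|_2\to0$, for all admissible signals and all solutions of (2), if and only if it is compact.*
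2. *For each feasible $P$ there is a signal, admissible for $P$, with the following property. For every positive function $\rho(t)\to0$, some solution of (2) satisfies $\limsup_{t\to\infty}\|\tilde B(t)P\|_2/\rho(t)=\infty$.*

**Remark 3.5.** In Theorem 3.1 one has $T=3$, and $\kappa$ depends on $P$, $\Lambda$ and $\varepsilon$. In Theorem 3.2 the signal and its weight depend on the gains. The results concern the observer (1), not identifiability: under (5), the values of $g$ on $[0,T]$ span a dense subspace, so exact data on one window determine $B$.

### 3.2 Application to neural fields

As in the simulations of [3], take a circle $\Omega=\mathbb R/\mathbb Z$ and the activation $\tanh$. Consider
$$
\partial_tz(t,r)=-z(t,r)+u(t,r)+\int_\Omega w(r,r')\tanh z(t,r')\,dr',\qquad z(0,\cdot)=0. \tag{7}
$$
Here $Y=L^2(\Omega)$, $g=\tanh z$, and $B$ has kernel $w$. If $\hat w$ is the kernel of the estimate in (1), then $\|\tilde B\|_2=\|\hat w-w\|_{L^2(\Omega^2)}$.

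**Corollary 3.6.** *Let $w\in L^2(\Omega^2)$. Each of the following holds for some input $u\in C^\infty(\mathbb R_+,Y)$ that is bounded with all its time derivatives and makes $\tanh z$ admissible.*

1. *Given $\Lambda\geq1$ and $\varepsilon\in(0,1)$, inequality (6) holds for all gains in $[\Lambda^{-1},\Lambda]$ and all initializations.*
2. *Given $\beta,\gamma>0$, one has $\hat w(t)\to w$ in $L^2(\Omega^2)$ if and only if $\hat w(0)=w$. If $w$ is smooth, this input is smooth on $\mathbb R_+\times\Omega$, with all partial derivatives bounded.*

### 3.3 Proof of Theorem 3.1

A small fast loop of the regressor rotates $\theta$ in a coordinate plane while dissipating very little. We use such rotations to carry every error toward ever more weakly excited directions.

Let $(e_k)$ be an orthonormal eigenbasis of $P$, ordered as in Lemma 2.4. Let $h\in(0,1/6]$ be small, to be chosen in terms of $\Lambda$ and $\varepsilon$. Set
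$$
h_d=2^{-d}h\quad(d\ge0),\qquad \sigma=\tfrac14\sin^2(\Lambda^{-2}).
$$
The letter $C$ denotes constants that depend only on $\Lambda$. The interval $[n,n+1]$, $n\geq 0$, is called *step $n$*.

#### 3.3.1 Construction of the signal

*The exciting part.* Let $f(t)=\sqrt2\sum_kp_k\sin(2\pi kt)e_k$. By Lemma 2.4 this periodic signal is $C^1$, and $\int_n^{n+1}ff^*=P^2$.

*The loops.* Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$. For $d\ge0$ define
$$
\omega_d=\frac4{\Lambda\sigma h_d},\qquad b_d=\Big(\frac{\sigma h_d}{2N_d}\Big)^{1/2},\qquad \varphi_d(t)=b_d\chi(t)\begin{pmatrix}\cos\omega_dt\\ \sin\omega_dt\end{pmatrix}.
$$
The integer $N_d$ is taken so large that $\|\varphi_d\|_{C^{d+1}}\le h/2$ and $b_d\omega_d\le1$. Since $\varphi_d$ vanishes at both endpoints, $\int_0^1\dot\varphi_d\varphi_d^*$ is skew, and direct computation gives
$$
\int_0^1\dot\varphi_d\varphi_d^*=\frac{b_d^2\omega_d}2J=\frac1{\Lambda N_d}J,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}. \tag{8}
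$$

*The time slots.* For $2^i\le k<2^{i+1}$, set $\ell_k=4^{i+1}\le4k^2$ and
$$
\mathcal A_k=\{n\ge0:\ n\equiv2^{i+1}(2k+1)\pmod{\ell_k}\}.
$$
These sets consist of even integers. They are pairwise disjoint, because the $2$-adic valuation of $n$ determines $i$, and its residue then determines $k$. Lemma 2.4 gives $p_k^2\ell_k\to0$. Choose $\delta>0$ such that $\delta\sup\|f\|\le h/2$ and $\delta^2p_k^2\ell_kN_0\le\sigma h_0/2$ for all $k$.

*The pairing of coordinates.* We give each index $k$ a depth $d(k)$ and integer times $s_k\le t_k$, and we write $L_k=N_{d(k)}\ell_k$. Enumerate the pairs $(k,j)$, with $k\ge1$ and $j\ge0$, and treat them in turn.

When $(k,j)$ is reached and $k$ has no depth yet, put $d(k)=s_k=t_k=0$. In all cases, next choose an index $m=m(k,j)>k$ that has no depth yet, and put
$$
d(m)=d(k)+1,\qquad s_m=t_k+jL_k,\qquad t_m=t_k+(j+1)L_k .
$$
Taking $m$ large enough each time ensures that every index $m$ satisfies
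$$
\delta^2p_m^2L_m\le\sigma h_{d(m)}/2,\qquad \delta^2p_m^2s_m\le h. \tag{9}
$$

The steps $t_k+jL_k\le n<t_k+(j+1)L_k$ form an *episode*, with *leader* $k$, *follower* $m(k,j)$ and plane $\operatorname{span}(e_k,e_{m(k,j)})$. Exactly $N_{d(k)}$ of these steps belong to $\mathcal A_k$. We call them the *active* steps of the episode.

An index $m$ is thus idle for $n<s_m$, a follower for $s_m\le n<t_m$, and a leader for $n\ge t_m$. At each step, $Y$ is the orthogonal sum of the idle coordinate lines and the planes of the current episodes. We call these the *blocks* of the step. At most one episode is active at any step.

*The signal.* If the episode of $(k,m)$ is active at step $n$, let $\psi(t)$ have coordinates $\varphi_{d(k)}(t-n)$ in $(e_k,e_m)$ on that step. On all other steps let $\psi=0$. Define
$$
g=\delta f+\dot\psi .
$$
The function $\psi$ is smooth, each of its derivatives is bounded, and $\|g\|\le h$. Every interval of length $3$ contains an odd step, on which $g=\delta f$. Hence $g$ is admissible for $P$, with $T=3$ and $\kappa=\delta^2$. It does not depend on the gains.

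#### 3.3.2 Construction of a Lyapunov function

Fix $\beta,\gamma\in[\Lambda^{-1},\Lambda]$, and put
$$
\Gamma_n=\gamma\int_n^{n+1}\dot\psi\psi^*,\qquad R_n=e^{-\Gamma_n}.
$$
By (8), $R_n$ rotates the active plane and is the identity on the other blocks. The total rotation over an episode has magnitude $\alpha=\gamma/\Lambda\in[\Lambda^{-2},1]$, so $\sin^2\alpha\ge4\sigma$.

Define an operator $Q_n\ge0$, scalar on each block of step $n$, by
$$
Q_n^2=\begin{cases}\delta^2p_m^2&\text{on an idle line }\mathbb Re_m,\\ \delta^2p_k^2+b_{d(k)}^2\mathbf 1_{\mathcal A_k}(n)&\text{on a plane with leader }k.\end{cases}
$$
A follower has a larger index than its leader, so $p_m\le p_k$. Therefore
$$
\int_n^{n+1}\big(\langle\delta f,x\rangle^2+\langle\psi,x\rangle^2\big)\le\|Q_nx\|^2\qquad(x\in Y). \tag{10}
$$

**Lemma 3.7.** *There are self-adjoint operators $D_n$, preserving each block of step $n$, such that $D_n':=R_n(D_n-Q_n^2)R_n^*$ satisfies*
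$$
Q_n^2\le D_n\le3h\operatorname{Id},\qquad D_{n+1}\le D_n' .
$$

*Proof.* On an idle line $\mathbb Re_m$, set $D_n=2h+(s_m-n)\delta^2p_m^2$. On the plane of an episode with leader $k$ of depth $d$ and follower $m$, set
$$
D_n=O_n^*\begin{pmatrix}h_d&0\\0&h_{d+1}\end{pmatrix}O_n+\sum_{i=n}^{t_m-1}Q_i^2,\qquad O_n=R_{t_m-1}\cdots R_n .
$$
All operators here are restricted to the plane and written in the basis $(e_k,e_m)$. By (9), the sum of the $Q_i^2$ over the whole episode is $\delta^2p_k^2L_k+N_db_d^2\le\sigma h_d$. Together with the second bound in (9), this proves the first assertion.

On each block of step $n$, $D_n'$ is given by the same formulas with $n+1$ in place of $n$. So $D'_n=D_{n+1}$ on every block that persists at step $n+1$.

The other blocks of step $n+1$ are the planes of episodes that start there. On their sum, $D_n'$ is diagonal in the coordinate basis. Consider one such plane, with leader $k$ of depth $d$ and follower $m$. At step $n$, the index $m$ was idle, while $k$ was finishing an episode as leader or follower. In either case $D_n'=\operatorname{diag}(h_d,2h)$ on this plane.

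On the other hand, with $v=(\pm\sin\alpha,\cos\alpha)$ for the appropriate sign,
$$
D_{n+1}\le h_d\big((1+\sigma)\operatorname{Id}-\tfrac12vv^*\big).
$$
The inequality $(a+b)^2\ge a^2/2-b^2$ gives $vv^*\ge\operatorname{diag}(\frac12\sin^2\alpha,-1)$. Hence
$$
D_{n+1}\le h_d\operatorname{diag}\big(1+\sigma-\tfrac14\sin^2\alpha,\ \tfrac32+\sigma\big)\le\operatorname{diag}(h_d,2h).\qquad∎
$$

#### 3.3.3 Proof that little energy is dissipated

Let $(\eta,\theta)$ solve (3) with $\eta(0)=0$. Write
$$
\theta_n=\theta(n),\qquad a_n=\|Q_n\theta_n\|,\qquad \nu_n=\|\eta\|_{L^2(n,n+1)},
$$
and let $a$ and $\nu$ be the $\ell^2$ norms of $(a_n)$ and $(\nu_n)$. By (4), $\nu^2\le C\|\theta_0\|^2$. We will improve this bound by a factor $h$.

On step $n$ define $\zeta=\eta-\langle\psi,\theta_n\rangle$. Since $\psi$ vanishes near the integers, $\zeta$ is $C^1$ on $\mathbb R_+$, and $\zeta(0)=0$. On step $n$,
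$$
\dot\zeta=-\beta\eta+F,\qquad F=\langle\delta f,\theta_n\rangle+\langle g,\theta-\theta_n\rangle .
$$
There we have $\|\theta-\theta_n\|\le\gamma h\nu_n$. Thus (10) gives
$$
\|F\|_{L^2(n,n+1)}\le a_n+\gamma h^2\nu_n,\qquad \|\dot\zeta\|_{L^2(n,n+1)}\le C(a_n+\nu_n). \tag{11}
$$

Write the equation as $\dot\zeta+\beta\zeta=F-\beta\langle\psi,\theta_n\rangle$. Young's convolution inequality, (10) and (11) yield
$$
\|\zeta\|_{L^2(\mathbb R_+)}\le a+(a+\gamma h^2\nu)/\beta .
$$
Moreover $\nu\le\|\zeta\|_{L^2}+a$. If $\Lambda^2h^2\le1/2$, it follows that
$$
\nu\le Ca. \tag{12}
$$

We now bound $a$. Integration by parts in (3) gives
$$
\theta_{n+1}-\theta_n=-\Gamma_n\theta_n+\gamma\int_n^{n+1}\big(\dot\zeta\,\psi-\delta\eta f\big).
$$
Thus $\theta_{n+1}=R_n\theta_n+r_n$, where
$$
r_n=(\operatorname{Id}-\Gamma_n-e^{-\Gamma_n})\theta_n+\gamma\int_n^{n+1}\big(\dot\zeta\,\psi-\delta\eta f\big).
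$$
The operator in the first term vanishes on all inactive blocks. On an active plane whose leader has depth $d$, its norm is at most $\|\Gamma_n\|^2/2=\gamma^2b_d^4\omega_d^2/8\le Cb_d^2$, and $b_d^2\le Q_n^2$ there. For the integral we use Cauchy–Schwarz, (10) and (11). This gives
$$
|\langle r_n,x\rangle|\le C(a_n+\nu_n)\|Q_nx\|\qquad(x\in Y). \tag{13}
$$
In particular $\|r_n\|\le C(a_n+\nu_n)$, because $\|Q_n\|\le1$.

Let $V_n=\langle D_n\theta_n,\theta_n\rangle\geq0$. By Lemma 3.7,
$$
V_{n+1}\le V_n-a_n^2+2\langle r_n,D_n'R_n\theta_n\rangle+\langle D_n'r_n,r_n\rangle .
$$
We have $0\le D_n'\le3h\operatorname{Id}$. Being scalar on each block, $Q_n$ commutes with $D_n'$ and $R_n$, so $\|Q_nD_n'R_n\theta_n\|\le3ha_n$. By (13),
$$
V_{n+1}\le V_n-a_n^2+Ch(a_n^2+\nu_n^2).
$$
Take $h$ with $Ch\le1/2$ and sum over $n$:
$$
\tfrac12a^2\le3h\|\theta_0\|^2+Ch\nu^2\le Ch\|\theta_0\|^2 .
$$
With (12), we obtain $\nu^2\le Ch\|\theta_0\|^2$.

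#### 3.3.4 Proof of (6)

If $\eta(0)=0$, then $\|\theta(t)\|\le\|\theta_0\|$, and variation of constants gives $|\eta(t)|\le h\|\theta_0\|/\beta$. By (4),
$$
\|\theta(t)\|^2\ge\|\theta_0\|^2-2\beta\gamma\nu^2-\gamma\eta(t)^2\ge(1-Ch)\|\theta_0\|^2. \tag{14}
$$

If instead $\theta(0)=0$, then $\|\theta(t)\|\le\sqrt\gamma|\eta(0)|$. Equations (3) give, in turn,
$$
|\eta(t)|\le(e^{-\beta t}+Ch)|\eta(0)|,\qquad \|\theta(t)\|\le C(h+h^2t)|\eta(0)| .
$$
Use these bounds up to $t=1/h$, where they give $E\le Ch^2\eta(0)^2$, and the monotonicity of $E$ afterwards. Then
$$
\|\theta(t)\|\le Ch|\eta(0)|\qquad\text{for all }t\ge0. \tag{15}
$$

Split a solution of (2) into the solutions with initial data $(0,\tilde B(0))$ and $(\tilde y(0),0)$. Sum (14) over the rows of the first, and the square of (15) over the rows of the second. The triangle inequality gives
$$
\|\tilde B(t)\|_2\ge\sqrt{1-Ch}\,\|\tilde B(0)\|_2-Ch\|\tilde y(0)\| .
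$$
For small $h$ this implies (6). ∎

### 3.4 Proof of Theorem 3.2

We reduce (3) exactly to a discrete system. We then arrange that the dual trajectory starting from each basis vector is bounded along a sequence of times. Decreasing the $q_k$ if necessary, we assume that they are nonincreasing and that $q_k\le2^{-k}$.

#### 3.4.1 Reduction to discrete time

**Lemma 3.8.** *Let $t_0<t_1$, $r\in\mathbb N$ and $c>0$. There are a nonzero $\varphi\in C_c^\infty(t_0,t_1)$ with $\|\varphi\|_{C^r}\le c$, and a number $\lambda\in(0,c]$, with the following property. If $g=\varphi v$ on $[t_0,t_1]$ for a unit vector $v$, then every solution of (3) satisfies*
$$
\theta(t_1)=(\operatorname{Id}+\lambda vv^*)^{-1}\theta(t_0),
$$
*whatever the value of $\eta(t_0)$.*

We call $\varphi$ a *pulse of strength* $\lambda$.

*Proof.* The component of $\theta$ orthogonal to $v$ is constant. The pair $(\eta,\langle v,\theta\rangle)$ solves a planar system whose transition matrix $G(\varphi)$ does not depend on $v$. The substitution $\eta\mapsto-\eta$ shows that $G_{21}(-\varphi)=-G_{21}(\varphi)$. By continuity, $G_{21}$ has a zero on every circle centered at the origin of a fixed two-dimensional subspace of $C_c^\infty(t_0,t_1)$.

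As the radius tends to zero, $\|\varphi\|_{C^r}\to0$ and $G_{22}\to1$. Also $G_{22}<1$ for $\varphi\neq0$. Otherwise (4) would force $\eta\equiv0$ along the solution starting at $(0,1)$, and then $\varphi\equiv0$. Take a zero of $G_{21}$ on a small circle, and set $\lambda=1/G_{22}-1$. ∎

For each $k\ge1$, choose a pulse $\chi_k$ on $[1/2,1]$ with $\|\chi_k\|_{C^k}\le q_{k+1}$ and strength $\lambda_k\le1$. Then choose an integer
$$
N_k\ge\frac{2^{k+11}}{\varepsilon\lambda_k}. \tag{16}
$$

#### 3.4.2 Construction of the signal

*The schedule.* Place token $j$ at position $j$, for each $j\ge1$. *Exchange $k$* swaps the tokens at positions $k$ and $k+1$, and lasts $N_k$ units of time. Exchanges are performed one after another, in rounds.

At the start of round $i\ge1$, the tokens $1,\dots,M+i-1$ form the *convoy* and occupy positions $i,\dots,M+2i-2$ in some order. The other tokens appear in increasing order. The round has two parts.

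- Move each convoy token two places to the right, beginning with the rightmost.
- Move token $M+i$, which is now at position $1$, to position $i+1$.

This restores the stated configuration for round $i+1$. We will use three properties of the schedule.

- **(a)** In each exchange, the token moving right has the smaller label.
- **(b)** Every token eventually joins the convoy, and never moves left afterwards.
- **(c)** During round $i$, all convoy tokens are at positions at least $i$.

Let $T_i$ be the duration of round $i$.

*The signal.* Choose a nonincreasing sequence $(c_k)$ with
$$
0<c_k\le\min\big(q_k,\ 1/N_k,\ \varepsilon2^{-k-1}/T_k\big).
$$
On $[\frac12-2^{-k},\frac12-2^{-k-1}]$, choose a pulse $\varphi_k$ with $\|\varphi_k\|_{C^k}\le c_k$ and strength $\mu_k\le c_k$. If $[n,n+1]$ is part of an exchange $k$, set
$$
g(n+t)=\sum_{j\ge1}\varphi_j(t)e_j+\chi_k(t)v_n,\qquad 0\le t\le1,
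$$
where the unit vector $v_n\in Y_k:=\operatorname{span}(e_k,e_{k+1})$ is chosen below.

The $k$-th coordinate of $g$ is smooth. It involves only the profiles $\varphi_k$, $\chi_k$ and, if $k\geq2$, $\chi_{k-1}$, one at a time. Each of its derivatives is bounded, and those of order less than $k$ are bounded by $q_k$. This proves assertion 1, and shows that $g$ is smooth with bounded derivatives. Condition (5) holds with $T=2$, $\kappa=1$ and $Pe_j=\|\varphi_j\|_{L^2}e_j$. So $g$ is admissible.

Let $\Delta e_j=(1+\mu_j)e_j$. Lemma 3.8 and the continuity of $\theta$ at $n+\frac12$ give
$$
\theta(n+1)=(\operatorname{Id}+\lambda_kv_nv_n^*)^{-1}\Delta^{-1}\theta(n).
$$
Define invertible operators by $U_0=\operatorname{Id}$ and $U_{n+1}=(\operatorname{Id}+\lambda_kv_nv_n^*)\Delta U_n$. Then $\langle\theta(n),U_nx\rangle$ is independent of $n$ for every $x\in Y$. Hence every solution of (2) satisfies
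$$
\tilde B(n)U_n=\tilde B(0). \tag{17}
$$

*The directions $v_n$.* Let $(x,x^\perp)$ be an orthonormal basis of a plane. For $\lambda\in(0,1]$ and $|s|\le\pi/4$, put $v=x\sin s+x^\perp\cos s$. The vector $x'=(\operatorname{Id}+\lambda vv^*)x$ makes an angle $\vartheta$ with $x$, where
$$
\tan\vartheta=\frac{\lambda\sin s\cos s}{1+\lambda\sin^2s},\qquad \|x'\|^2\le1+3\lambda\sin^2s .
$$
We have $|\tan\vartheta|\ge\lambda|\sin s|/3$ throughout, and $|\tan\vartheta|\ge\lambda/3$ at $s=\pm\pi/4$. So every angle $|\vartheta|\le\lambda/6$ is attained, with $|\sin s|\le6|\vartheta|/\lambda$ and
$$
\|x'\|\le\exp(54\vartheta^2/\lambda). \tag{18}
$$

During exchange $k$, we choose the $v_n$ so that the successive maps $(\operatorname{Id}+\lambda_kv_nv_n^*)\Delta$ turn $e_k$ into a positive multiple of $e_{k+1}$, by the angle $\pi/(2N_k)$ each time. On $Y_k$, the map $\Delta$ multiplies norms by at most $e^{c_k}$ and turns vectors by at most $\arcsin c_k\le2/N_k$. The remaining angle is at most $4/N_k\le\lambda_k/6$, so this choice is possible.

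Let $H_k$ be the product of these $N_k$ maps. It maps $Y_k$ onto itself. By (18) and (16), which gives $864/(N_k\lambda_k)\le\varepsilon2^{-k-1}$,
$$
\begin{aligned}
H_ke_k&=\rho_ke_{k+1},&&0<\rho_k\le\exp(c_kN_k+\varepsilon2^{-k-1}),\\
H_ke_j&=(1+\mu_j)^{N_k}e_j,&&j\notin\{k,k+1\}.
\end{aligned}\tag{19}
$$

#### 3.4.3 Proof that no nonzero error tends to zero

Let $\mathcal T$ be the unbounded set of times at which an exchange begins.

Take the basis vector at the position of a convoy token at the start of a round, and apply the successive maps $H_k$. By (b) and (19), it remains a positive multiple of the basis vector at that token's position. The token crosses each pair $(k,k+1)$ at most once from then on. By (c), the multiple is therefore at most
$$
\exp\Big(\sum_{i\ge1}c_iT_i+\sum_{k\ge1}\varepsilon2^{-k-1}\Big)\le e^\varepsilon. \tag{20}
$$

Fix $j$, and let $S_n$ be the set of positions of tokens $1,\dots,j$ at time $n\in\mathcal T$. We claim that
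$$
U_n\operatorname{span}(e_1,\dots,e_j)=\operatorname{span}(e_l:\ l\in S_n). \tag{21}
$$
This holds at $n=0$. If exchange $k$ begins at time $n$, then (a) shows that $S_n\cap\{k,k+1\}$ is empty, $\{k\}$, or $\{k,k+1\}$. In each case (19) and $H_kY_k=Y_k$ carry (21) to the next time in $\mathcal T$.

Once tokens $1,\dots,j$ are all in the convoy, (21) expresses $U_ne_j$ as a finite combination of vectors to which (20) applies. Hence
$$
m_j:=\sup_{n\in\mathcal T}\|U_ne_j\|<\infty .
$$
By (17), $\|\tilde B(n)\|_2\ge\|\tilde B(0)e_j\|/m_j$ for $n\in\mathcal T$. If $\tilde B(0)\neq0$, this bound is positive for some $j$. If $\tilde B(0)=0$, then $\tilde B(n)=0$ for all $n$. Since $\|\tilde B(t)\|_2$ has a limit, assertion 2 follows.

Tokens $1,\dots,M$ belong to the convoy from the start. For $n\in\mathcal T$, the vectors $U_ne_1,\dots,U_ne_M$ are thus orthogonal, with norms at most $e^\varepsilon$. By (17), $\|\tilde B(0)\Pi_M\|_2\le e^\varepsilon\|\tilde B(n)\|_2$, which gives assertion 3. ∎

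### 3.5 Proof of Proposition 3.3

Write the solution of (3) starting at $(0,\theta_0)$ as $(\langle\xi(t),\theta_0\rangle,\Theta(t)\theta_0)$. Then $\|\Theta\|\le1$ and
$$
\dot\xi=-\beta\xi+\Theta^*g,\qquad \dot\Theta^*=-\gamma\xi g^* .
$$
Given $\delta>0$, compactness provides a finite-rank orthogonal projection $\Pi$ with $\|g-\Pi g\|\le\delta$ on $\mathbb R_+$. We compute
$$
\frac d{dt}\big(\|\Theta^*\Pi\|_2^2+\gamma\|\xi\|^2\big)=-2\beta\gamma\|\xi\|^2+2\gamma\langle\xi,\Theta^*(g-\Pi g)\rangle\le-\beta\gamma\|\xi\|^2+\frac{\gamma\delta^2}\beta .
$$
As $\delta$ is arbitrary, $t^{-1}\int_0^t\|\xi\|^2\to0$. So there are times $t_j$ with $\int_{t_j}^{t_j+T}\|\xi\|^2\to0$.

Suppose that the infimum in the statement is $c>0$. Then $E(t)\ge c^2\|\theta_0\|^2$ for all $t$ and $\theta_0$. The flow of (3) is invertible, so the states reached at time $t_j$ from $\{0\}\times Y$ form a hyperplane of $\mathbb R\times Y$. This hyperplane contains a point $(0,v_j)$, with $v_j$ a unit vector in a fixed two-dimensional subspace of $Y$. The corresponding initial datum has norm at most $1/c$. The corresponding solution thus satisfies $\int_{t_j}^{t_j+T}\eta_j^2\to0$.

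Along a subsequence, $v_j\to v$ and, by the Arzelà–Ascoli theorem, $g(t_j+\cdot)\to g_\infty$ uniformly on $[0,T]$. By continuous dependence, the solution with regressor $g_\infty$ starting at $(0,v)$ has $\eta\equiv0$. Hence $\theta\equiv v$ and $\langle g_\infty,v\rangle\equiv0$. But (5) gives $\int_0^T\langle g_\infty,v\rangle^2\ge\kappa\|Pv\|^2>0$, a contradiction. ∎

### 3.6 Proof of Corollaries 3.4 and 3.6

*Corollary 3.4, assertion 1.* Let $K$ be compact and $g$ admissible for $P$. Let $\Pi$ project onto the first $N$ eigenvectors of $P$. Then
$$
\|\tilde BK\|_2\le p_N^{-1}\|K\|\,\|\tilde BP\|_2+\|\tilde B\|_2\,\|K-\Pi K\| .
$$
Let $t\to\infty$, using Theorem 2.2, and then let $N\to\infty$.

If $K$ is not compact, $\|K^*\cdot\|$ is bounded below on some orthonormal sequence. Completing this sequence gives a Hilbert basis with $c:=\limsup_k\|K^*e_k\|>0$. Use the construction of Section 3.4 in this basis, with $M=1$ and $\|K\|\sqrt{2\varepsilon}<c$. Consider the solution of (3) starting at $(0,e_1)$.

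Token $1$ occupies each position $k$ at some time $n_k\in\mathcal T$. By (17) and (20), $\langle\theta(n_k),e_k\rangle\ge1-\varepsilon$. Since $\|\theta\|\le1$, we get $\|\theta(n_k)-e_k\|^2\le2\varepsilon$. Thus $\limsup\|K^*\theta(t)\|>0$. The associated rank-one solution of (2) has $\|\tilde BK\|_2=\|K^*\theta\|$.

*Corollary 3.4, assertion 2.* Take the signal of Theorem 3.1, with $\varepsilon=1/2$ and $\Lambda$ large enough to cover the gains. As in Section 3.5, for each $t$ some unit vector of $\operatorname{span}(e_1,e_2)$ equals $\Theta(t)\theta_0$ for some $\theta_0$. By (6), $\|\theta_0\|\le2$. Hence $\|P\Theta(t)\|\ge p_2/2$ for all $t$. The operators $P\Theta(n)/\rho(n)$ are therefore unbounded in norm. By the uniform boundedness principle, they are unbounded on some vector.

*Corollary 3.6.* Use the trigonometric basis, for which $|e_k|\le\sqrt2$ on $\Omega$.

For assertion 1, take the signal of Section 3.3 with $p_k=2^{-k}$. There $\delta\le h$, so $|g(t,r)|\le2\delta+h\le1/2$. For assertion 2, take the signal of Section 3.4 with $q_k=4^{-k}$, so $|g(t,r)|\le\sqrt2/3<1/2$.

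In both cases $g(0)=0$, and all time derivatives of $g$ are bounded in $C^0(\Omega)$. In the second case all partial derivatives in $(t,r)$ are bounded. Set
$$
z=\operatorname{artanh}g,\qquad u=\partial_tz+z-Bg .
$$
Then $z$ is the solution of (7), $\tanh z=g$, and $u$ has the stated regularity. ∎

## 4 Conclusion

Under weighted persistence of excitation, the observer of [3] is guaranteed to converge after multiplication by any compact operator, and by no other bounded operator. In the Hilbert–Schmidt norm, it may leave almost all of every initial error in place. Spatial smoothness excludes this uniform failure, but still allows every inexact initial guess to fail.

The examples use small, specially designed, nonperiodic signals. A fixed spatial discretization cannot reproduce their long-time behavior if it remains persistently exciting, since it then converges exponentially [10]. We do not know whether a single admissible signal can defeat every inexact initial guess for all positive gains at once.
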